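\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bB}{\mathbb B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generic Strong Stationarity for Optimal Control Problems with Equilibrium Constraints}
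\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Guo and Ye derived strong (S-) stationarity for the optimal control problem with equilibrium constraints under the MPEC LICQ in the control variable. That condition can fail for all small perturbations of the right-hand sides. We prove that S-stationarity is nevertheless generic. Suppose that the dynamics and the constraint functions are $C^1$ and tame, for instance semialgebraic or real analytic, and that the state has dimension $n$. Add a polynomial of time of degree at most $n-1$ to the state equation and a constant vector to the constraints. Outside a null set of such perturbations, the same for all costs and endpoint constraints, every local minimizer is Fritz John type S-stationary with a single set of multipliers. The minimizer is required to satisfy the bounded slope condition, Lipschitz and differentiability hypotheses, and a regularity or calmness condition at the endpoints. The degree $n-1$ cannot be lowered. Under the same hypotheses, for an arbitrary closed tame mixed constraint, the Euler inclusion generically holds with the regular normal cone and without a convex hull. The proofs rest on a dynamic form of the LICQ, which for linear time-invariant systems follows from right invertibility of a transfer matrix. For tame running costs, perturbed as well, normal multipliers are generically strictly complementary.

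\medskip
\noindent{\bf Key Words.} Optimal control problem with equilibrium constraints, strong stationarity, maximum principle, regular normal cone, genericity, tame geometry.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification.} 49K15, 49K21, 90C33, 14P10.

\section{Introduction}

Fix a time interval $[t_0,t_1]$. A process is a pair $z(\cdot)=(x(\cdot),u(\cdot))$, where the state $x(\cdot)$ is an arc (an absolutely continuous function) with values in $\R^n$ and the control $u(\cdot)$ is a measurable function with values in $\R^m$. Guo and Ye \cite{GY} introduced the optimal control problem with equilibrium constraints (OCPEC), the dynamic counterpart of the mathematical program with equilibrium constraints (MPEC). It covers the control of differential complementarity systems \cite{PS} and the first-order reformulations of bilevel control problems. We study it together with its perturbations:
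\[
\begin{array}{lll}
{\rm OCPEC}(c,q)\quad&\min& J=\displaystyle\int_{t_0}^{t_1}F(t,x(t),u(t))\,dt+f(x(t_0),x(t_1))\\[8pt]
&{\rm s.t.}&\dot x(t)=\phi(t,x(t),u(t))+c(t)\quad\text{a.e.},\\[3pt]
&&\Phi(t,x(t),u(t))+q\in\R^{l_1}_-\times\{0\}^{l_2}\times\mathcal C^l\quad\text{a.e.},\\[3pt]
&&(x(t_0),x(t_1))\in E.
\end{array}
\]
Here $\Phi=(g,h,G,H)$ has $\bar l=l_1+l_2+2l$ components and $\mathcal C^l=\{(a,b)\in\R^l\times\R^l:0\le a\perp b\ge0\}$. For $q=0$ the mixed constraint reads $g\le0$, $h=0$, $0\le G\perp H\ge0$. Control constraints are included in $g$ and $h$. The forcing term $c$ belongs to the space $\bP_d$ of $\R^n$-valued polynomials of degree at most $d$. An index $i$ is degenerate if the constraints on $G_i$ and $H_i$ are both active.

The strongest optimality condition in \cite{GY} is strong (S-) stationarity, which requires both multipliers of a degenerate index to be nonnegative. The general necessary conditions of Clarke \cite{C05} and of Clarke and de Pinho \cite{CP} contain a convex hull of limiting normals, and this hull erases the signs. Guo and Ye therefore obtain only weak stationarity in general, and Mordukhovich (M-) stationarity with a second set of multipliers. They reach S-stationarity under the MPEC linear independence constraint qualification (MPEC LICQ), which asks that the gradients of the active constraints \emph{with respect to $u$} be linearly independent. They regard this assumption as mild because it is generic for finite-dimensional programs \cite{SS}.

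In finite dimensions a constant shift of the constraints suffices to produce the MPEC LICQ, by Sard's theorem. In optimal control it does not. The state acts as a parameter in the constraints, and an optimal trajectory can move to an exceptional state and stay there. In Example \ref{ex1} this happens for every small $(c,q)$. For the basic system $0\le u\perp\Upsilon(t,x,u)\ge0$ of \cite{GY}, the MPEC LICQ fails whenever an index is degenerate, since there are then more active constraints than controls. So it has remained open whether S-stationarity is typical for the OCPEC.

Later work does not settle this question. Vieira, Brogliato and Prieur \cite{VBP} specialize \cite{GY} to linear complementarity systems and obtain S-stationarity through a condition on the matrix by which the control enters the constraint. Results in the tradition of Mignot \cite{Mig}, such as \cite{BCh}, assume that the admissible control directions are dense. Mehlitz and Wachsmuth \cite{MW} explain why limiting normals in Lebesgue spaces give only weak stationarity. Harder and Wachsmuth \cite{HW} recover M-stationarity for a class of problems in such spaces by combining the multipliers of all measurable branches. On the side of genericity, Drusvyatskiy, Ioffe and Lewis \cite{DIL} treat semialgebraic programs in finite dimensions, and Chitour, Jean and Tr\'elat \cite{CJT} treat singular trajectories of smooth control-affine systems.

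In this paper we show that S-stationarity is typical. The following statements concern local minimizers that satisfy Assumption \ref{ass}.
\begin{itemize}
\item If $\phi$ and $\Phi$ are $C^1$ and tame, then for almost every $(c,q)\in\bP_{n-1}\times\R^{\bar l}$ all such minimizers, for all $F$, $f$ and $E$, are Fritz John (FJ) type S-stationary with one set of multipliers (Theorem \ref{thmS}). For every $n$ this is false with $\bP_{n-2}$ in place of $\bP_{n-1}$ (Example \ref{ex2}).
\item For any closed tame mixed constraint and almost every $c\in\bP_{n-1}$, the Euler inclusion holds with the regular normal cone and no convex hull, together with the Weierstrass condition (Theorem \ref{thmG}).
\item For linear time-invariant systems, it is enough that the transfer matrix of the active constraints have full row rank at one frequency (Theorem \ref{thmL}). The MPEC LICQ asks for this at infinite frequency.
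\end{itemize}
We also show that normal multipliers are generically strictly complementary when a tame running cost is perturbed as well (Theorem \ref{thmSC}). Nothing is assumed about the times at which the active set changes.

The mechanism is as follows. Each measurable choice of a convex branch of the constraint has its own adjoint arc. If the branches oscillate, the derivatives of these arcs converge in general only weakly, and the signs are lost. We introduce a \emph{dynamic LICQ}, which says that $\dot p(t)$ is determined by $p(t)$ in the homogeneous adjoint system. It forces convergence almost everywhere, and the limit then satisfies the sign conditions of all branches at once. A theorem of Sard type shows that the dynamic LICQ generically holds along every trajectory.

We keep the bounded slope condition of \cite{CP,GY}, so pure state constraints are not covered. Our endpoint hypothesis is stronger than that of \cite{GY}. We do not know whether the genericity results extend from tame to arbitrary $C^\infty$ data.

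Section 2 collects the tools and proves a maximum principle for one branch. Section 3 contains the main results. Section 4 treats linear systems and gives the two examples.

\section{Preliminaries and preliminary results}

Throughout, $\|\cdot\|$ is the Euclidean norm, $K^\circ$ is the polar of a cone $K$, and $D_z\Phi$ is the Jacobian with respect to $z=(x,u)$. We use the measurability and selection theorems of \cite[Chapter 14]{RW} without comment. We often use that the derivative of an arc vanishes almost everywhere on its zero set.

\subsection{Background in variational analysis}

For $z\in\Omega\subseteq\R^b$, the tangent cone is
\[
\cT_\Omega(z)=\{\zeta:\liminf_{\tau\downarrow0}\dist_\Omega(z+\tau\zeta)/\tau=0\}.
\]
The set $\Omega$ is \emph{derivable} at $z$ if the lower limit is a limit for every $\zeta\in\cT_\Omega(z)$. The regular (Fr\'echet) normal cone is $\widehat\cN_\Omega(z)=\cT_\Omega(z)^\circ$. We write $\cN^P$ and $\cN^L$ for the proximal and limiting normal cones and $\partial^L$ for the limiting subdifferential. Then $\cN^P\subseteq\widehat\cN\subseteq\cN^L$. For a cone $K$, convex or not, $\lin K=\{\ell:K+\R\ell\subseteq K\}$ is a linear subspace.

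Let $S_q(t)$ be the set of points $z$ that satisfy the mixed constraint of OCPEC$(c,q)$, with $\Phi(t,\cdot)$ of class $C^1$. Let $I=\{i:\Phi_i(t,z)+q_i=0\}$ be the active set at $z\in S_q(t)$. We say that the \emph{joint LICQ} holds at $z$ if $D_z\Phi_I(t,z)$ has full row rank. The active constraints can then be taken as local coordinates. Hence $S_q(t)$ is derivable at $z$, $\ker D_z\Phi_I\subseteq\lin\cT_{S_q(t)}(z)$, and $\widehat\cN_{S_q(t)}(z)$ consists of the vectors $D_z\Phi(t,z)^\top w$, where $w=(\lambda^g,\lambda^h,-\lambda^G,-\lambda^H)$ satisfies
\begin{equation}\label{signs}
w_i=0\ \ \forall i\notin I,\qquad\lambda^g\ge0,\qquad\lambda^G_i\ge0,\ \lambda^H_i\ge0\ \ \text{for all degenerate }i.
\end{equation}

A subset of $L^1([t_0,t_1];\R^m)$ is decomposable if it contains $1_\Delta u+(1-1_\Delta)u'$ for any two of its members $u,u'$ and any measurable $\Delta$. By the theorem of Bressan and Colombo \cite{BC}, a lower semicontinuous multifunction from a separable metric space to the nonempty closed decomposable subsets of $L^1$ has a continuous selection.

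\subsection{Tame sets and invariant manifolds}

Fix an o-minimal structure on the real field \cite{DM}. A set is \emph{tame} if its intersection with every bounded box is definable in this structure, and a map is tame if its graph is. The reader may think of semialgebraic or subanalytic data. Real analytic maps defined on the whole space are examples. We use the following standard facts about definable sets and maps; see \cite{DM}.
\begin{itemize}
\item A bounded function of one variable has one-sided limits.
\item For every $r$, a set splits into finitely many $C^r$ cells on which a given map is $C^r$. The projection of a cell onto its first coordinates is a submersion onto a cell, and its fibers are cells of equal dimension.
\item Taking the closure preserves dimension. A subset of a manifold with empty interior has smaller dimension. The dimensions of base and fiber add.
\item The critical values of a $C^1$ map form a set of smaller dimension than the target.
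\end{itemize}
A property holds for \emph{generic} values of a finite-dimensional parameter if it holds outside a countable union of $C^1$ submanifolds of positive codimension. Such an exceptional set is null and meager. If the data are definable, the unions below are finite, and the property holds on an open set of full measure.

\begin{lem}\label{lemlin}
Let $\cS\subseteq\R^a\times\R^b$ be definable, with slices $S_\tau=\{z:(\tau,z)\in\cS\}$. Each slice is derivable at each of its points. Moreover, $\cS$ is a finite union of definable $C^1$ manifolds such that $\ell\in\lin\cT_{S_\tau}(z)$ whenever $(0,\ell)$ is tangent to one of them at $(\tau,z)$.
\end{lem}
\begin{proof}
The Lipschitz definable function $\varphi=\dist_{S_\tau}$ has directional derivatives $\varphi'(z;\cdot)$, and $\cT_{S_\tau}(z)$ is the zero set of $\varphi'(z;\cdot)$. This gives derivability.

Let $N\subseteq\cS$ be a $C^1$ cell and let $N'$ be the definable set of points of $N$ at which the stated property fails. We claim that each slice $N'_\tau$ is null in $N_\tau$. After a local $C^1$ change of variables, $N_\tau$ is an open subset of a subspace $\Lambda$, and $\varphi$ is still Lipschitz, directionally differentiable and zero on $N_\tau$. Fix $\zeta\in\R^b$ and $\ell\in\Lambda$, and put $\varphi_s(z)=\varphi(z+s\zeta)/s$ for $z\in N_\tau$. As $s\downarrow0$, we have bounded pointwise convergence
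\[
\varphi_s\to\varphi'(\cdot\,;\zeta),\qquad\varphi_s(\cdot+s\ell)\to\varphi'(\cdot\,;\zeta+\ell).
\]
Integration against compactly supported continuous functions on $N_\tau$ shows that the two limits agree almost everywhere. Taking $(\zeta,\ell)$ in a countable dense set proves the claim.

Thus $\dim N'<\dim N$. Keep the manifold $N\setminus{\rm cl}\,N'$, and split $N\cap{\rm cl}\,N'$ into cells of smaller dimension. Repeating this step finitely often completes the proof.
\end{proof}

The next lemma adapts the geometric reduction of differential-algebraic equations \cite{RR} to measurable controls. It needs no constant rank hypothesis.

\begin{lem}\label{leminv}
Let $Z\subseteq\R^a\times\R^b$ and $V:Z\to\R^a$ be definable, and let $r\ge2$. There are finitely many pairs $(N,M)$ of definable $C^r$ manifolds $N\subseteq Z$, $M\subseteq\R^a$ with the following properties.
\begin{itemize}
\item[\rm(i)] The projection $(\xi,\upsilon)\mapsto\xi$ is a submersion of $N$ onto $M$. On $N$, the map $V$ is $C^r$ and $V(\xi,\upsilon)$ is tangent to $M$ at $\xi$.
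\item[\rm(ii)] Let $\xi(\cdot)$ be an arc and $\upsilon(\cdot)$ any function. For almost every $t$ at which $(\xi(t),\upsilon(t))\in Z$ and $\dot\xi(t)=V(\xi(t),\upsilon(t))$, the point $(\xi(t),\upsilon(t))$ lies in one of the manifolds $N$.
\end{itemize}
\end{lem}
\begin{proof}
We use induction on $\dim Z$, the empty set being trivial. Split $Z$ into $C^r$ cells $N_0$ on which $V$ is $C^r$, and let $M_0$ be the projection of $N_0$. Let $N_1$ be the set of points of $N_0$ at which $V$ is tangent to $M_0$. The set $\{t:\xi(t)\in M_0\}$ has at most countably many isolated points. At its other points, $\dot\xi(t)$ is tangent to $M_0$ if it exists. So for almost every $t$ as in (ii), a point in $N_0$ lies in $N_1$.

The interior $N$ of $N_1$ in $N_0$ and its projection $M$ satisfy (i). The union of the sets $N_1\setminus N$ has smaller dimension than $Z$, and the induction hypothesis applies to it.
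\end{proof}

\subsection{Optimal control problem with an abstract set constraint}

Consider the problem
\[
(P_s)\qquad\min J\quad\text{s.t.}\quad\dot x(t)=\phi(t,z(t)),\ \ z(t)\in S(t)\ \text{ a.e.},\quad e(x):=(x(t_0),x(t_1))\in E.
\]
Here $\phi$ and $F$ are Lebesgue--Borel measurable, $S(\cdot)$ is measurable with closed values, $f$ is locally Lipschitz, and $E$ is closed. Let $R:[t_0,t_1]\to(0,+\infty]$ be measurable. As in \cite{CP,GY}, an admissible process $z^*=(x^*,u^*)$ with finite cost is a \emph{local minimizer of radius $R(\cdot)$} if, for some $\epsilon>0$, it minimizes $J$ among the admissible processes with
\begin{equation}\label{nbhd}
\|x-x^*\|_\infty\le\epsilon,\qquad\|\dot x-\dot x^*\|_{L^1}\le\epsilon,\qquad\|u(t)-u^*(t)\|\le R(t)\ \text{ a.e.}
\end{equation}
Put $e^*=e(x^*)$ and $\mathcal O(t)=\{(x,u):\|x-x^*(t)\|\le\epsilon,\ \|u-u^*(t)\|\le R(t)\}$.

\begin{assu}\label{ass}
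There are positive measurable functions $k_x,k_u,k_S$ and a number $\eta>0$ such that $k_x$ and $k_Sk_u$ are integrable, $R\ge\eta k_S$, and the following conditions hold.
\begin{itemize}
\item[(i)] For almost every $t$, the map $(\phi,F)(t,\cdot)$ is differentiable at $z^*(t)$ and Lipschitz on $\mathcal O(t)$, with constant $k_x(t)$ in $x$ and $k_u(t)$ in $u$.
\item[(ii)] For almost every $t$, the bounded slope condition holds:
\[
z\in S(t)\cap\mathcal O(t),\ (\alpha,\beta)\in\cN^P_{S(t)}(z)\ \Longrightarrow\ \|\alpha\|\le k_S(t)\|\beta\|.
\]
\item[(iii)] One of the following endpoint conditions holds.
\begin{itemize}
\item[(a)] \emph{Regularity.} The function $f$ is differentiable at $e^*$, the cone $K=\cT_E(e^*)$ is convex, and there is a continuous map $\chi$ from a neighborhood of $0$ in $K$ into $E$ with $\chi(\kappa)=e^*+\kappa+o(\|\kappa\|)$.
\item[(b)] \emph{Calmness.} For some $\varkappa\ge0$, $z^*$ remains a local minimizer of radius $R(\cdot)$ when the endpoint constraint is dropped and $f$ is replaced by $\tilde f=f+\varkappa\dist_E$.
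\end{itemize}
\end{itemize}
\end{assu}

Conditions (i) and (ii) correspond to \cite[Assumption 2.1]{GY}, with differentiability added and the Lipschitz condition imposed on all of $\mathcal O(t)$. Condition (ii) holds if the multifunction $x\mapsto\{u:(x,u)\in S(t)\}$ is Lipschitz with constant $k_S(t)$. The requirement on $E$ in (a) holds if $E$ is convex, or is given by $C^1$ equalities and inequalities with independent active gradients.

Put $\cH(t,z,p,\lambda_0)=\ip p{\phi(t,z)}-\lambda_0F(t,z)$. For an arc $p$ and a number $\lambda_0$, define
\[
\omega[\lambda_0,p](t)=(\dot p(t),0)+\nabla_z\cH(t,z^*(t),p(t),\lambda_0).
\]
The Weierstrass condition states that for almost every $t$,
\begin{equation}\label{W}
\begin{aligned}
&(x^*(t),u)\in S(t),\ \|u-u^*(t)\|<R(t)\\
&\qquad\Longrightarrow\ \cH(t,x^*(t),u,p(t),\lambda_0)\le\cH(t,z^*(t),p(t),\lambda_0).
\end{aligned}
\end{equation}
In cases (a) and (b), respectively, let
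\[
\cQ=\{(\lambda_0,\lambda_0\nabla f(e^*)+\mu):\lambda_0\ge0,\ \mu\in K^\circ,\ \|(\lambda_0,\mu)\|=1\},\qquad\cQ=\{1\}\times\partial^L\tilde f(e^*).
\]
The set $\cQ$ is compact and does not contain $0$. Each $(\lambda_0,\nu)\in\cQ$ satisfies $\nu\in\lambda_0\partial^Lf(e^*)+\cN^L_E(e^*)$.

The following result is a variant of Frankowska's maximum principle for convex subcones of the tangent cone \cite{Fr}. We need arbitrary subcones and a bound that does not depend on them, so we give a proof.

\begin{prop}\label{branch}
Let $z^*$ be a local minimizer of radius $R(\cdot)$ for $(P_s)$, let Assumption \ref{ass} hold, and let $S(t)$ be derivable at $z^*(t)$ for almost every $t$. Then there is an integrable function $\bar k$ with the following property. For every measurable multifunction $T(\cdot)$ whose values are closed convex cones $T(t)\subseteq\cT_{S(t)}(z^*(t))$, there are a number $\lambda_0$ and an arc $p$ that satisfy \eqref{W} and
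\[
(\lambda_0,p(t_0),-p(t_1))\in\cQ,\qquad\|\dot p(t)\|\le\bar k(t),\quad\omega[\lambda_0,p](t)\in T(t)^\circ\quad\text{a.e.}
\]
\end{prop}
\begin{proof}
Substitute $x^*(t)+x$ for $x$ and $u^*(t)+k_S(t)u$ for $u$. Absorb the integral cost into an extra state with free endpoints, whose adjoint will be the constant $-\lambda_0$. We may thus assume that $z^*=0$, $F=0$, $\phi(t,0)=0$, $k_S=1$, $R\ge\eta$, and that $k_x=k_u=k$ is integrable. Let $A(t)$ and $B(t)$ be the Jacobians of $\phi(t,\cdot)$ at $0$ in $x$ and $u$.

\emph{Step 1: a Lipschitz estimate.} Let $\psi(t,x,u)$ be the distance from $u$ to $\{u':(x,u')\in S(t)\}$. It is lower semicontinuous in $(x,u)$. We claim, as in \cite{C05}, that
\begin{equation}\label{lip}
(\bar x,\bar u)\in S(t),\ \ \|x\|,\|\bar x\|<\epsilon,\ \ \|\bar u\|+\|x-\bar x\|<R(t)\ \Longrightarrow\ \psi(t,x,\bar u)\le\|x-\bar x\|.
\end{equation}
Choose $r$ with $\|x-\bar x\|<r<R(t)-\|\bar u\|$. Let $\alpha$ be a proximal subgradient of $\min\{r,\psi(t,\cdot,\bar u)\}$ at a point $x'$ with $\|x'\|<\epsilon$. If the value at $x'$ is $r$, then $\alpha=0$. Otherwise let $u'$ attain $\psi(t,x',\bar u)$. Then $(x',u')$ locally minimizes $\|u-\bar u\|-\ip\alpha x$ over $S(t)$, up to a quadratic term. So $(\alpha,\beta)\in\cN^L_{S(t)}(x',u')$ for some $\beta$ with $\|\beta\|\le1$. The bounded slope condition passes to limiting normals in the interior of $\mathcal O(t)$, whence $\|\alpha\|\le1$. The function is therefore $1$-Lipschitz on the open ball \cite[Theorem 1.7.3]{CLSW}, and \eqref{lip} follows.

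\emph{Step 2: variations and their realization.} Let $\cU$ be the set of bounded measurable $u$ such that $(0,u(t))\in S(t)$ a.e.\ and $R-\|u\|$ has a positive essential infimum. A variation is a triple $\delta=(\xi,v,\alpha)$, where $\xi\in\R^n$, $v\in L^\infty$, and $\alpha:\cU\to\R_+$ has finite support. The variations form a convex cone. Define $y_\delta$ and $\rho(\delta)$ by
\[
\dot y_\delta=Ay_\delta+Bv+\sum_{u\in\cU}\alpha(u)\phi(t,0,u(t)),\quad y_\delta(t_0)=\xi,\qquad\rho(\delta)=\int k\dist_{T(t)}(y_\delta,v)\,dt.
\]
Then $y_\delta$ is linear and $\rho$ is sublinear in $\delta$.

Let $\bB$ be the closed unit ball of $\R^{1+2n}$. For $\lambda\in\bB$, let $\delta_\lambda=(\xi_\lambda,v_\lambda,\alpha_\lambda)$ be a convex combination of finitely many fixed variations, with weights continuous in $\lambda$. Write $y_\lambda=y_{\delta_\lambda}$, and let $u_1,\dots,u_r$ be the members of $\cU$ that occur. Below, $\tau>0$ is small and all estimates are uniform in $\lambda$.

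Let $\Delta_i(\lambda)$ be the set of $t$ for which the fractional part of $Nt$ lies in $[\frac{i-1}r,\frac{i-1}r+\tau\alpha_\lambda(u_i))$. These sets are disjoint. For $N$ large, depending on $\tau$,
\begin{equation}\label{needle}
\Big\|\int_{t_0}^t\big(1_{\Delta_i(\lambda)}-\tau\alpha_\lambda(u_i)\big)\varphi\,ds\Big\|\le\tau^2\quad\text{for }\varphi=k\text{ and }\varphi=\phi(\cdot,0,u_i),\text{ and all }t,\lambda,i.
\end{equation}
Indeed, the left side tends to $0$ uniformly as $N\to\infty$ for step functions $\varphi$, and hence for integrable ones. Put $\bar u_\lambda=u_i$ on $\Delta_i(\lambda)$ and $\bar u_\lambda=\tau v_\lambda$ elsewhere. By \eqref{needle}, $\int_{\Delta_i(\lambda)}k=O(\tau)$. So there is $M_0$, independent of $\tau$, with
\[
\tau\|\xi_\lambda\|+\int k\,\big(\|\bar u_\lambda\|+\tau\|v_\lambda\|_\infty+\tau^2\big)\,dt\le M_0\tau.
\]
Let $\cX$ be the closed convex set of continuous functions $x$ with $\|x(t)\|\le M_0\tau\exp(2\int_{t_0}^tk)$. For $(\lambda,x)\in\bB\times\cX$, let $\cG(\lambda,x)$ be the set of measurable $u$ with
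\begin{equation}\label{sel}
(x(t),u(t))\in S(t),\qquad\|u(t)-\bar u_\lambda(t)\|<\psi(t,x(t),\bar u_\lambda(t))+\tau^2\quad\text{a.e.}
\end{equation}
By \eqref{lip}, $\psi(t,x,\bar u_\lambda)\le\|x\|+\tau\|v_\lambda\|_\infty$. So $\cG(\lambda,x)$ is nonempty and decomposable. Its members are uniformly bounded, and $R-\|u\|$ is bounded away from zero for them.

The multifunction $\cG$ is lower semicontinuous into $L^1$. To see this, let $(\lambda_j,x_j)\to(\lambda,x)$ and $u\in\cG(\lambda,x)$. By \eqref{lip}, there are measurable $u'_j$ with $(x_j,u'_j)\in S(t)$ and $\|u'_j-u\|\le\|x_j-x\|$ for large $j$. Also $\bar u_{\lambda_j}\to\bar u_\lambda$ a.e. Since $\psi$ is lower semicontinuous, for almost every $t$ the value $u'_j(t)$ satisfies \eqref{sel} for $(\lambda_j,x_j)$ when $j$ is large. Where it does not, replace $u'_j$ by a member of $\cG(\lambda_j,x_j)$. The resulting functions tend to $u$ by bounded convergence.

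Hence the $L^1$ closure of $\cG$ has a continuous selection $U$. It satisfies \eqref{sel} with weak inequality. Define
\[
X(\lambda,x)(t)=\tau\xi_\lambda+\int_{t_0}^t\phi(s,x(s),U(\lambda,x)(s))\,ds.
\]
The integrand is bounded by $k\,(2\|x\|+\|\bar u_\lambda\|+\tau\|v_\lambda\|_\infty+\tau^2)$. Thus $X$ maps $\bB\times\cX$ continuously into a compact subset of $\cX$, and the derivative of $X(\lambda,x)$ is $O(\tau)$ in $L^1$.

Suppose that $X(\lambda,x)=x$, and put $u=U(\lambda,x)$. Then $(x,u)$ satisfies the state equation, the mixed constraint and \eqref{nbhd}. We compare $x$ with $\tau y_\lambda$. Let $\sigma(t)=\dist_{S(t)}(\tau y_\lambda,\tau v_\lambda)$. Derivability, differentiability and dominated convergence give
\[
\int k\sigma\le\tau\rho(\delta_\lambda)+o(\tau),\qquad\int\|\phi(t,\tau y_\lambda,\tau v_\lambda)-\tau(Ay_\lambda+Bv_\lambda)\|=o(\tau).
\]
Outside the sets $\Delta_i$, apply \eqref{lip} at a point of $S(t)$ nearest to $(\tau y_\lambda,\tau v_\lambda)$. This gives $\|u-\tau v_\lambda\|\le\|x-\tau y_\lambda\|+2\sigma+\tau^2$. On $\Delta_i$, we have $\phi(t,x,u)-\tau(Ay_\lambda+Bv_\lambda)=\phi(t,0,u_i)+O(\tau)k$. Using \eqref{needle}, we obtain
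\[
\|x(t)-\tau y_\lambda(t)\|\le2\int_{t_0}^tk\|x-\tau y_\lambda\|\,ds+2\tau\rho(\delta_\lambda)+o(\tau).
\]
By Gronwall's lemma, with $C_0=4\exp(2\int k)$,
\begin{equation}\label{err}
\|e(x)-\tau e(y_\lambda)\|\le C_0\tau\rho(\delta_\lambda)+o(\tau).
\end{equation}

\emph{Step 3: the endpoint multiplier.} We show that there are $(\lambda_0,\nu)\in\cQ$ and a constant $C$, independent of $T$, such that
\begin{equation}\label{pen}
\ip\nu{e(y_\delta)}+C\rho(\delta)\ge0\quad\text{for all variations }\delta.
\end{equation}

In case (a), put $C=(1+\|\nabla f(0)\|)C_0$. It suffices to find a unit vector $\lambda=(\lambda_0,\mu)$ with
\begin{equation}\label{alt}
\lambda_0\big(\ip{\nabla f(0)}{e(y_\delta)}+s\big)+\ip\mu{e(y_\delta)-\kappa}+C\rho(\delta)\ge0\quad\forall\delta,\ s>0,\ \kappa\in K,
\end{equation}
since this implies $\lambda_0\ge0$, $\mu\in K^\circ$ and \eqref{pen}. Suppose that there is none. The left side is continuous in $\lambda$ and convex in $(\delta,s,\kappa)$. A partition of unity on the sphere, extended to $\bB$, therefore gives continuous convex combinations $(\delta_\lambda,s_\lambda,\kappa_\lambda)$ of finitely many triples for which the left side is at most $-\gamma<0$ when $\|\lambda\|=1$. Put
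\[
\Psi(\lambda,x)=\big(f(e(x))-f(0)+\tau s_\lambda,\ e(x)-\chi(\tau\kappa_\lambda)\big).
\]
By Schauder's theorem, the map $(\lambda,x)\mapsto({\rm proj}_\bB(\lambda+\Psi(\lambda,x)),X(\lambda,x))$ has a fixed point. At this point either $\Psi=0$, or $\|\lambda\|=1$ and $\ip\lambda\Psi>0$. The second case is impossible, because \eqref{err} gives $\ip\lambda\Psi\le-\gamma\tau+o(\tau)$. In the first case $e(x)\in E$ and $f(e(x))<f(0)$, which contradicts optimality.

In case (b), let $L_f$ be a local Lipschitz constant of $\tilde f$ and put $C=L_fC_0$. Let $\varphi(e)=\liminf_{\tau\downarrow0}(\tilde f(\tau e)-\tilde f(0))/\tau$. For a constant family $\delta_\lambda=\delta$, a fixed point of $X(0,\cdot)$ and \eqref{err} give $\varphi(e(y_\delta))+C\rho(\delta)\ge0$. The function
\[
\varphi_1(e)=\inf_\delta\{C\rho(\delta)+L_f\|e-e(y_\delta)\|\}
\]
is finite and sublinear, and $0$ minimizes $\varphi+\varphi_1$. The sum rule yields $\nu\in\partial^L\varphi(0)$ with $-\ip\nu\cdot\le\varphi_1$, which gives \eqref{pen}. Finally, $\partial^L\varphi(0)\subseteq\partial^L\tilde f(0)$ by \cite[Proposition 6.27]{RW}, applied to the epigraph of $\tilde f$.

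\emph{Step 4: the adjoint arc.} On $L^1(k\,dt;\R^{n+m})$, consider the functional
\[
\zeta\mapsto\inf_\delta\Big\{\ip\nu{e(y_\delta)}+C\int k\dist_{T(t)}\big(\zeta+(y_\delta,v)\big)\,dt\Big\}.
\]
It is finite by \eqref{pen}, sublinear, and at most $C\int k\dist_{T(t)}(\zeta)\,dt$. By the Hahn--Banach theorem it has a linear minorant. This minorant is given by a function $\omega=(\omega_x,\omega_u)$ with $\|\omega\|\le Ck$ and $\omega\in T^\circ$ a.e. Taking $\zeta=-(y_\delta,v)$ gives
\[
\ip\nu{e(y_\delta)}+\int\ip\omega{(y_\delta,v)}\,dt\ge0\quad\forall\delta.
\]
Write $\nu=(\nu_0,\nu_1)$ and define $p$ by $\dot p=-A^\top p+\omega_x$, $p(t_1)=-\nu_1$. Gronwall's lemma bounds $\|\dot p\|$ by a multiple of $k$ that does not depend on $T$. Integration by parts turns the last inequality into
\[
\ip{\nu_0-p(t_0)}\xi+\int\ip{\omega_u-B^\top p}v\,dt-\sum_{u\in\cU}\alpha(u)\int\ip p{\phi(t,0,u)}\,dt\ge0.
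\]
Hence $p(t_0)=\nu_0$ and $\omega=\omega[\lambda_0,p]$. Moreover, $\int\ip p{\phi(t,0,u)}\,dt\le0$ for all $u\in\cU$. The set $\cU$ is decomposable and contains $0$, so measurable selection gives \eqref{W}.
\end{proof}

\section{Necessary optimality conditions for OCPEC}

Let $z^*$ be a process that satisfies the state equation and the mixed constraint of $(P_s)$. Let $A(t)$ and $B(t)$ be the Jacobians of $\phi$ in $x$ and $u$ along $z^*$, and put
\[
\cT(t)=\cT_{S(t)}(z^*(t)),\qquad L(t)=\lin\cT(t).
\]

\begin{defi}\label{dlicq}
An arc $p$ is a \emph{homogeneous adjoint} if $(\dot p+A^\top p,B^\top p)\in L^\perp$ a.e. The \emph{dynamic LICQ} holds along $z^*$ if there is a matrix-valued function $Q(\cdot)$ such that every homogeneous adjoint satisfies $\dot p(t)=Q(t)p(t)$ a.e.
\end{defi}

No integrability of $Q$ is required. For the OCPEC, the MPEC LICQ implies the dynamic LICQ. Indeed, it implies the joint LICQ, so that $(\dot p+A^\top p,B^\top p)=D_z\Phi_I^\top w$ for some $w$. The $u$-component of this equation then determines $w$ as a linear function of $p$.

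\begin{thm}\label{thmF}
Let $z^*$ be a local minimizer of radius $R(\cdot)$ for $(P_s)$ and let Assumption \ref{ass} hold. Suppose that $S(t)$ is derivable at $z^*(t)$ for almost every $t$ and that the dynamic LICQ holds along $z^*$. Then there exist $\lambda_0\in\{0,1\}$ and an arc $p$ that satisfy
\begin{itemize}
\item[\rm(i)] the nontriviality condition $(\lambda_0,p(t))\ne0$ for all $t\in[t_0,t_1]$;
\item[\rm(ii)] the transversality condition $(p(t_0),-p(t_1))\in\lambda_0\partial^Lf(e^*)+\cN^L_E(e^*)$;
\item[\rm(iii)] the Euler inclusion with regular normals
\[
(\dot p(t),0)+\nabla_z\cH(t,z^*(t),p(t),\lambda_0)\in\widehat\cN_{S(t)}(z^*(t))\quad\text{a.e.};
\]
\item[\rm(iv)] the Weierstrass condition \eqref{W}.
\end{itemize}
Under the calmness condition one can take $\lambda_0=1$.
\end{thm}
\begin{proof}
The multifunction $\cT(\cdot)$ is measurable. Choose measurable functions $\zeta_1,\zeta_2,\dots$ whose values are dense in $\cT(t)$ for almost every $t$. The multifunction $L(t)=\bigcap_i[(\cT(t)-\zeta_i(t))\cap(\zeta_i(t)-\cT(t))]$ is also measurable.

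Regard $[t_0,t_1]$, with normalized Lebesgue measure, as a probability space. Choose independent random variables $\iota_1,\iota_2,\dots$ on it, each taking the value $i\ge1$ with probability $2^{-i}$. Apply Proposition \ref{branch} to the cones
\[
T_j(t)=L(t)+\R_+\zeta_{\iota_j(t)}(t)\subseteq\cT(t).
\]
We obtain pairs $(\lambda_j,p_j)$ such that $\omega_j=\omega[\lambda_j,p_j]$ satisfies
\begin{equation}\label{osc}
\omega_j(t)\in L(t)^\perp,\qquad\ip{\omega_j(t)}{\zeta_{\iota_j(t)}(t)}\le0\quad\text{a.e.}
\end{equation}
Along a subsequence, $\lambda_j\to\lambda_0$ and $p_j\to p$ uniformly. The limit satisfies $(\lambda_0,p(t_0),-p(t_1))\in\cQ$, and hence (ii). It also satisfies (iv).

If some $\lambda_{j_0}$ is positive, put $\bar p=p_{j_0}/\lambda_{j_0}$. Otherwise put $\bar p=0$. By \eqref{osc}, each $p_j-\lambda_j\bar p$ is a homogeneous adjoint. Therefore
\[
\dot p_j=\lambda_j\dot{\bar p}+Q\,(p_j-\lambda_j\bar p)\quad\text{a.e.}
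\]
Thus $\dot p_j$ converges almost everywhere. Since $\|\dot p_j\|\le\bar k$, the function $p$ is an arc and the limit is $\dot p$. Hence $\omega_j\to\omega:=\omega[\lambda_0,p]$ a.e.

By the Borel--Cantelli lemma, for almost every $t$ the chosen subsequence of $\iota_j(t)$ takes every value infinitely often. So \eqref{osc} gives $\ip{\omega(t)}{\zeta_i(t)}\le0$ for all $i$. This means that $\omega(t)\in\cT(t)^\circ$, which is (iii).

If $\lambda_0>0$, divide the pair by $\lambda_0$. If $\lambda_0=0$, then $p$ is not identically zero because $0\notin\cQ$. In that case (iii) and the bounded slope condition give $\|\dot p\|\le(k_x+k_Sk_u)\|p\|$. By Gronwall's lemma, $p$ vanishes nowhere.
\end{proof}

We now show that the dynamic LICQ is generic. The first step is a criterion: it is enough that the linearized system can absorb polynomial forcing terms without leaving $L(t)$.

\begin{lem}\label{lemW}
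Suppose that $[t_0,t_1]$ is covered, up to a null set, by countably many measurable sets $\Omega$ with the following property. For each $\gamma\in\bP_{n-1}$ there are an arc $y$ and a function $v$ such that
\begin{equation}\label{track}
\dot y=Ay+Bv+\gamma,\qquad(y,v)\in L\qquad\text{a.e.\ on }\Omega.
\end{equation}
Then the dynamic LICQ holds.
\end{lem}
\begin{proof}
Fix $\Omega$ and a coordinate vector $e_i$. If $p$ is a homogeneous adjoint, then \eqref{track} implies $\frac d{dt}\ip py=\ip p\gamma$ a.e.\ on $\Omega$. Let $y_j$ correspond to $\gamma(t)=t^je_i$, for $0\le j\le n-1$. Define the arcs
\[
Y_0=e_i,\qquad Y_k(t)=\frac1{(k-1)!}\sum_{j=0}^{k-1}\binom{k-1}j(-1)^jt^{k-1-j}y_j(t)\quad(1\le k\le n).
\]
As in Cauchy's formula for repeated integration, $\frac d{dt}\ip p{Y_k}=\ip p{Y_{k-1}}$ a.e.\ on $\Omega$ for $1\le k\le n$.

Choose a sequence $p^1,p^2,\dots$ that is dense in the space of homogeneous adjoints for the $W^{1,1}$ norm. Define sequences of real numbers by
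\[
\pi_k(t)=\big(\ip{p^j(t)}{Y_k(t)}\big)_{j\ge1}\quad(0\le k\le n),\qquad\pi_{-1}(t)=\big(\ip{\dot p^j(t)}{e_i}\big)_{j\ge1}.
\]
Then $\dot\pi_k=\pi_{k-1}$ componentwise a.e.\ on $\Omega$, for $0\le k\le n$. Put
\[
\Omega_k=\big\{t\in\Omega:\pi_k(t)\in{\rm span}\{\pi_{k+1}(t),\dots,\pi_n(t)\}\big\}\qquad(-1\le k\le n).
\]
The $n+1$ sequences $\pi_0(t),\dots,\pi_n(t)$ are images of vectors of $\R^n$ under one linear map. They are thus linearly dependent, and $\Omega=\Omega_0\cup\dots\cup\Omega_n$.

We claim that $\Omega_k\subseteq\Omega_{k-1}$ up to a null set, for $k\ge0$. For $t\in\Omega_k$, choose a basis $\{\pi_l(t):l\in\Lambda\}$ of the span, with $\Lambda\subseteq\{k+1,\dots,n\}$. Choose also $|\Lambda|$ components on which this basis has a nonzero determinant. There are countably many such choices. On the part of $\Omega_k$ that corresponds to one of them, we have $\pi_k=\sum_{l\in\Lambda}a_l\pi_l$, with $a_l$ given by Cramer's rule. These formulas define locally absolutely continuous functions on the open set where the determinant is nonzero. Differentiation gives
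\[
\pi_{k-1}=\sum_{l\in\Lambda}(\dot a_l\pi_l+a_l\pi_{l-1})\in{\rm span}\{\pi_k,\dots,\pi_n\}
\]
almost everywhere on that part. This proves the claim.

Thus almost every $t\in\Omega$ lies in $\Omega_{-1}$. For such $t$ there is a vector $Q_i(t)$, a combination of $Y_0(t),\dots,Y_n(t)$, with $\ip{\dot p^j(t)}{e_i}=\ip{p^j(t)}{Q_i(t)}$ for all $j$. Taking the $Q_i$ as rows, we obtain $Q$ with $\dot p^j=Qp^j$ a.e.\ for all $j$. The identity extends to $W^{1,1}$ limits by passing to subsequences whose derivatives converge almost everywhere.
\end{proof}

\begin{thm}\label{thmG}
Let $\phi$ be $C^1$ and tame. Let $\cS\subseteq\R\times\R^a\times\R^{n+m}$ be tame, with closed slices $S_q(t)=\{z:(t,q,z)\in\cS\}$, where $a=0$ is allowed. Let $d\ge n-1$. For generic $(c,q)\in\bP_d\times\R^a$, the dynamic LICQ holds along every process with
\begin{equation}\label{sys}
\dot x(t)=\phi(t,z(t))+c(t),\qquad z(t)\in S_q(t)\quad\text{a.e.}
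\end{equation}
For these $(c,q)$ and all $F$, $f$ and $E$, the conclusions of Theorem \ref{thmF} hold at every local minimizer subject to \eqref{sys} that satisfies Assumption \ref{ass}.
\end{thm}
\begin{proof}
We verify the hypothesis of Lemma \ref{lemW}. It is local, so by working in countably many bounded open boxes we may assume that $\phi$ and $\cS$ are definable. Split $\cS$ into manifolds $\cS'$ as in Lemma \ref{lemlin}, with parameter $(t,q)$. Write $\theta=(c,q)$. For each $\cS'$, apply Lemma \ref{leminv} with $r=2$ and
\[
\xi=(t,\theta,x),\quad\upsilon=u,\quad Z=\{(t,\theta,x,u):(t,q,x,u)\in\cS'\},\quad V=\big(1,0,\phi(t,x,u)+c(t)\big).
\]
This gives finitely many pairs $(N,M)$. Let $\Sigma$ be the union of the sets of critical values of the projections $M\ni(t,\theta,x)\mapsto\theta$. It is a definable set of positive codimension.

Fix $\theta\notin\Sigma$ and a process $z^*$ that satisfies \eqref{sys}. For almost every $t$, the point $(t,\theta,z^*(t))$ lies in some $N$. The vector $V=(1,0,\cdot)$ is tangent to $M$ there, and $\theta$ is a regular value. Hence the projection of $M$ onto $(t,\theta)$ is a submersion at $(t,\theta,x^*(t))$. Locally, $M$ and $N$ are therefore $C^2$ graphs
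\[
x=\hat x(t,\theta,\sigma),\qquad u=\hat u(t,\theta,\sigma,\sigma'),
\]
where $\sigma=\Pi x$ consists of some coordinates of $x$ and $\sigma'$ of some coordinates of $u$. Put $\beta=\Pi(\phi(t,\hat x,\hat u)+c(t))$, a $C^1$ function of $(t,\theta,\sigma,\sigma')$. The tangency of $V$ is the identity
\begin{equation}\label{tang}
\phi(t,\hat x,\hat u)+c(t)=\hat x_t+\hat x_\sigma\beta,
\end{equation}
where subscripts denote partial derivatives.

Countably many such charts suffice, and we can take them with bounded derivatives. Put $\sigma^*=\Pi x^*$. Almost all of $[t_0,t_1]$ is covered by countably many measurable sets $\Omega$ with two properties. First, $(t,\theta,z^*(t))$ lies in one chart for $t\in\Omega$. Second, $\Omega$ lies in a compact interval on which $(t,\theta,\sigma^*(t))$ stays in the domain of $\hat x$. We have $\dot\sigma^*=\beta$ a.e.\ on $\Omega$.

Given $\gamma\in\bP_{n-1}$, put $\theta'=(\gamma,0)$. On that interval, take a solution of the linear equation
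\[
\dot\varsigma=1_\Omega\,(\beta_\theta\theta'+\beta_\sigma\varsigma),
\]
with coefficients evaluated along the process. Define
\[
y=\hat x_\theta\theta'+\hat x_\sigma\varsigma,\qquad v=\hat u_\theta\theta'+\hat u_\sigma\varsigma.
\]
The derivatives of $\hat x$ are evaluated at $(t,\theta,\sigma^*(t))$, so $y$ is an arc on the whole interval. We extend it by constants. The function $v$ is needed only on $\Omega$.

Differentiate \eqref{tang} with respect to $(\theta,\sigma)$ in the direction $(\theta',\varsigma(t))$. The left side gives $Ay+Bv+\gamma$. By the chain rule, the right side gives $\dot y$ a.e.\ on $\Omega$. Moreover, $(0,\theta',y,v)$ is tangent to $N$, so $(0,0,y,v)$ is tangent to $\cS'$. By Lemma \ref{lemlin}, $(y,v)\in L(t)$. This proves \eqref{track}, and the dynamic LICQ follows.

The slices are derivable by Lemma \ref{lemlin}, so the last assertion follows from Theorem \ref{thmF}.
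\end{proof}

\begin{rem}
Take $\phi=u$ and $S(t)={\rm gph}\,\Gamma(t,\cdot)$, where $\Gamma$ is a tame multifunction with closed values that is Lipschitz in $x$. For generic $c\in\bP_{n-1}$, every $W^{1,1}$ local minimizer of a Mayer problem for $\dot x\in\Gamma(t,x)+c(t)$ that satisfies Assumption \ref{ass}(iii) then has a nontrivial adjoint arc with
\[
(\dot p(t),p(t))\in\widehat\cN_{{\rm gph}\,\Gamma(t,\cdot)}(x^*(t),\dot x^*(t)-c(t))\quad\text{a.e.}
\]
The extended Euler--Lagrange inclusion \cite{C05} gives only $\dot p\in{\rm co}\{w:(w,p)\in\cN^L\}$.
\end{rem}

We return to the OCPEC.

\begin{defi}
An admissible process $z^*$ of OCPEC$(c,q)$ is \emph{FJ type S-stationary} if there are $\lambda_0\in\{0,1\}$, an arc $p$ and a measurable function $w=(\lambda^g,\lambda^h,-\lambda^G,-\lambda^H)$ such that conditions (i), (ii) and (iv) of Theorem \ref{thmF} hold and, for almost every $t$, $w(t)$ satisfies \eqref{signs} and
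\begin{equation}\label{euler}
(\dot p(t),0)+\nabla_z\cH(t,z^*(t),p(t),\lambda_0)=D_z\Phi(t,z^*(t))^\top w(t).
\end{equation}
\end{defi}

This is the S-stationarity of \cite[Definition 3.1]{GY} with the two sets of multipliers equal. It implies the M-, Clarke and weak stationarity conditions with the same multipliers. If the joint LICQ holds almost everywhere along $z^*$, it is equivalent to the conclusions (i)--(iv) of Theorem \ref{thmF}. In that case $w$ is determined by \eqref{euler} and the active set, and is therefore measurable.

\begin{thm}\label{thmS}
Let $\phi$ and $\Phi$ be $C^1$ and tame, and let $d\ge n-1$. For generic $(c,q)\in\bP_d\times\R^{\bar l}$ the following holds for all $F$, $f$, $E$ and $R(\cdot)$. Every local minimizer of radius $R(\cdot)$ for OCPEC$(c,q)$ that satisfies Assumption \ref{ass} is FJ type S-stationary. One can take $\lambda_0=1$ under the calmness condition, or if one endpoint is free.
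\end{thm}
\begin{proof}
By Theorem \ref{thmG}, it suffices to show that for generic $q$ the joint LICQ holds almost everywhere along every admissible process. Fix an index set $I$ and a bounded box in $(t,z)$. Let $\Xi$ be the definable set of pairs $(t,q)$ such that $\Phi_I(t,z)+q_I=0$ at some point $(t,z)$ of the box where $D_z\Phi_I$ does not have full row rank. For each $t$, the slice of $\Xi$ has dimension less than $\bar l$, by Sard's theorem. Hence $\dim\Xi\le\bar l$, and for generic $q$ there are only finitely many $t$ with $(t,q)\in\Xi$. Now take the union over all $I$ and countably many boxes.

If an endpoint is free and $\lambda_0=0$, the transversality condition makes $p$ vanish at that endpoint, contrary to nontriviality.
\end{proof}

In \cite[Example 3.1]{GY} the two sets of multipliers necessarily differ. That example violates the bounded slope condition, since $(-1,0)$ is a proximal normal to its constraint set at the origin.

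For finite-dimensional programs, strict complementarity is generic as well \cite{SS,DIL}. The same is true here once the cost is perturbed.

\begin{thm}\label{thmSC}
Let $\phi$, $\Phi$ and $F$ be $C^1$ and tame, and replace the running cost by $F+\ip{a(t)}x+\ip bu$. For generic $(a,b,c,q)\in\bP_{2n-1}\times\R^m\times\bP_{2n-1}\times\R^{\bar l}$ the following holds. Suppose that an admissible process, an arc $p$ and a function $w$ that vanishes on the inactive indices satisfy \eqref{euler} with $\lambda_0=1$. Then, for almost every $t$, $w_i(t)\ne0$ for all active $i$.

In particular, for generic $(a,b,c,q)$, the multipliers in Theorem \ref{thmS} with $\lambda_0=1$ satisfy $\lambda^G_i(t)>0$ and $\lambda^H_i(t)>0$ for almost every $t$ and all degenerate $i$.
\end{thm}
\begin{proof}
As before, we may assume that the data are definable. Put $\cH_0=\ip p\phi-F-\ip w\Phi$, $V_0=(\phi,-\nabla_x\cH_0)$ and $\gamma=(c,a)$. The state equation and \eqref{euler} read
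\[
(\dot x,\dot p)=V_0+\gamma(t),\qquad\nabla_u\cH_0=b.
\]
Fix an index set $I$ and $i_0\in I$. Let $Z_0$ be the set of points $(t,b,q,x,p,u,w)$ with
\[
\Phi_I+q_I=0,\qquad\nabla_u\cH_0=b,\qquad w_i=0\ \ \forall i\notin I\setminus\{i_0\}.
\]
We must show that generically the set of times spent in $Z_0$ is null. The first two equations express $q_I$ and $b$ through the other variables. Thus $\dim Z_0\le(1+m+\bar l)+(2n-1)$.

Let $r=2n+2$, and split $Z_0$ into $C^r$ cells $Z_1$ on which $V_0$ is $C^r$. Write $\theta=(a,b,c,q)$. For each $Z_1$, apply Lemma \ref{leminv} with $\xi=(t,\theta,x,p)$, $\upsilon=(u,w)$ and $V=(1,0,V_0+\gamma(t))$, to the set $Z$ obtained from $Z_1$ by adjoining $\gamma$ as a free variable. It suffices to show that no projection $M\ni\xi\mapsto\theta$ has a regular point. Indeed, the images of these projections then have positive codimension, and for $\theta$ outside them Lemma \ref{leminv}(ii) gives the claim.

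Suppose that there is a regular point, with coordinates $t_*$ and $\theta_*$. As in the proof of Theorem \ref{thmG}, the projection of $M$ onto $(t,\theta)$ is a submersion there. A local section of $N\to M$ turns $V$ into a $C^{r-1}$ vector field on $M$. For every $\theta$ near $\theta_*$, its integral curves give a $C^{r-1}$ curve in $Z_1$, defined near $t_*$, on which $(b,q)$ is constant and $(\dot x,\dot p)=V_0+\gamma(t)$.

These curves stay near one point of $Z_1$, at which the projection onto $(t,b,q)$ is a submersion. So $Z_1$ has local coordinates $(t,b,q,\sigma)$ there, with $\dim\sigma\le2n-1$. Fix $(b,q)$ at its value in $\theta_*$. Along the curves, $\gamma(t)=(\dot x,\dot p)-V_0$ is a fixed $C^{r-1}$ function of $(t,\sigma,\dot\sigma)$. The polynomial $\gamma$ is determined by its derivatives of order at most $2n-1$ at $t_*$. It is therefore a $C^1$ function of $\sigma(t_*),\dots,\sigma^{(2n)}(t_*)$. These are at most $(2n-1)(2n+1)=4n^2-1$ variables, whereas $\gamma$ ranges over an open set of dimension $4n^2$. This is impossible.
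\end{proof}

\section{Linear systems and two examples}

For linear time-invariant data, constant perturbations suffice and the exceptional set can be computed. Let
\[
\phi(t,x,u)=Ax+Bu,\qquad\Phi(t,x,u)=Cx+Du,
\]
and let $c$ be constant. For an index set $I$, the transfer matrix from the control to the constraints in $I$ is
\[
\cG_I(s)=C_I(s-A)^{-1}B+D_I.
\]
Let $I(t)$ be the active set along $z^*$. The MPEC LICQ says that $\cG_{I(t)}(\infty)=D_{I(t)}$ has full row rank.

\begin{thm}\label{thmL}
For these data, a local minimizer $z^*$ of OCPEC$(c,q)$ that satisfies Assumption \ref{ass} is FJ type S-stationary in each of the following cases.
\begin{itemize}
\item[\rm(i)] For almost every $t$, $\cG_{I(t)}(s)$ has full row rank for some $s$ that is not an eigenvalue of $A$.
\item[\rm(ii)] The pair $(c,q)$ lies outside a union of at most $2^{\bar l}$ hyperplanes that depend only on $A$, $B$, $C$ and $D$.
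\end{itemize}
\end{thm}
\begin{proof}
We verify the joint LICQ and the dynamic LICQ on each set $\Omega_I=\{t:I(t)=I\}$ of positive measure, and then apply Theorem \ref{thmF}.

Suppose that the rows of $(C_I\ D_I)$ are dependent. Then $\cG_I$ never has full row rank. Also $q_I$ lies in the range of $(C_I\ D_I)$, which puts $(c,q)$ on a fixed hyperplane. So we may assume that the rows are independent. Put
\[
W=\{(p,p',w):p'+A^\top p=C_I^\top w,\ B^\top p=D_I^\top w\}.
\]
Following Wong \cite{Wong}, let $P_0=\R^n$ and let $P_{k+1}$ be the set of $p$ such that $(p,p',w)\in W$ for some $p'\in P_k$ and some $w$. These subspaces decrease and stabilize at a subspace $P$.

A homogeneous adjoint satisfies $(p,\dot p,w)\in W$ for some $w$, a.e.\ on $\Omega_I$. If $p\in P_k$ a.e.\ on $\Omega_I$, then $\dot p\in P_k$, and so $p\in P_{k+1}$, a.e.\ on $\Omega_I$. Hence $p,\dot p\in P$ a.e.\ on $\Omega_I$. It follows that $\dot p$ is a fixed linear function of $p$ there, unless there is $(0,p_1,w_0)\in W$ with $0\ne p_1\in P$.

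Suppose that such a triple exists. By the definition of $P$, it extends to a chain $(p_j,p_{j+1},w_j)\in W$, $j\ge0$, with $p_0=0$. Choosing successors by a linear map on $P$, we can make the chain grow at most geometrically.

(i) For large $s$, the series $\hat p=\sum_jp_js^{-j-1}$ and $\hat w=\sum_jw_js^{-j-1}$ converge. They satisfy $(s+A^\top)\hat p=C_I^\top\hat w$ and $B^\top\hat p=D_I^\top\hat w$. Hence $\cG_I(-s)^\top\hat w=0$. Since $C_I^\top w_0=p_1\ne0$, we have $\hat w\ne0$ for large $s$. So the rational matrix $\cG_I$ never has full row rank, contrary to the hypothesis.

(ii) Almost everywhere on $\Omega_I$,
\[
\ip{p_{j+1}}{x^*}+\ip{p_j}{\dot x^*}=\ip{p_j}c-\ip{w_j}{q_I}=:\beta_j.
\]
By induction on $j$, we get $\ip{p_j}{\dot x^*}=0$ and $\ip{p_{j+1}}{x^*}=\beta_j$ a.e.\ on $\Omega_I$. Let $k\ge1$ be the least index for which a relation $p_{k+1}=\sum_{j=1}^ka_jp_j$ holds. Then $\beta_k=\sum_{j=1}^ka_j\beta_{j-1}$. This is a linear equation in $(c,q)$. The coefficient of $c$ is $p_k-\sum_{j=1}^ka_jp_{j-1}$, which is nonzero because $p_1,\dots,p_k$ are independent. Thus each $I$ excludes at most one hyperplane.
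\end{proof}

The first example shows that the MPEC LICQ can fail on an open set of perturbations.

\begin{ex}\label{ex1}
Consider the problem
\[
\begin{array}{ll}
\min&\int_0^1(2u_2-x)\,dt\\[3pt]
{\rm s.t.}&\dot x=u_1+c(t),\quad x(0)=0,\quad-1+q_2\le u_1\le1-q_1,\\[3pt]
&0\le u_2+q_3\perp u_2-x+q_4\ge0,
\end{array}
\]
where $|c(t)|\le\frac14$ and $|q_i|\le\frac18$. The complementarity constraint gives $u_2=\max\{-q_3,x-q_4\}$. So Assumption \ref{ass} holds, and the integrand is $|x-\bar x|-q_3-q_4$ with $\bar x=q_4-q_3$.

The unique minimizer moves to $\bar x$ at full speed, arrives by time $\frac25$, and stays there. From then on the complementarity pair is degenerate, and both of its gradients in $u$ equal $(0,1)$. Thus the MPEC LICQ fails on $[\frac25,1]$ for all these $(c,q)$. The transfer matrix of the pair has rows $(0,1)$ and $(-1/s,1)$, and is invertible. The minimizer is indeed S-stationary, with $p=0$ and $\lambda^G=\lambda^H=1$ on the final interval.
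\end{ex}

The second example shows that the degree in Theorems \ref{thmG} and \ref{thmS} is optimal in every dimension.

\begin{ex}\label{ex2}
Let $n\ge1$ and $\psi(t)=(1,t,\dots,t^{n-1})^\top$. For a smooth scalar function $\varphi$, put $p_\varphi=(\varphi\psi)^{(n-1)}$. The vectors $\psi,\dot\psi,\dots,\psi^{(n-1)}$ have a constant nonzero determinant. So $p_\varphi(t)$ is obtained from $(\varphi,\dot\varphi,\dots,\varphi^{(n-1)})(t)$ by a polynomial matrix with a polynomial inverse. Hence there is a polynomial matrix $A(t)$ such that
\[
\dot p_\varphi=-A^\top p_\varphi+\varphi^{(n)}\psi\quad\text{for all }\varphi.
\]
Consider the problem with free endpoints
\[
\begin{array}{ll}
\min&\int_0^1(t-\varepsilon)\big(2u-\ip{\psi(t)}x\big)\,dt\\[3pt]
{\rm s.t.}&\dot x=A(t)x+c(t),\qquad0\le u+q_1\perp u-\ip{\psi(t)}x+q_2\ge0.
\end{array}
\]
Let $q\in\R^2$ and $c\in\bP_{n-2}$ be arbitrary, where $\bP_{-1}=\{0\}$. Put $\bar q=q_2-q_1$. Define $x^*(t)$ by requiring that, for all $\varphi$,
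\[
\ip{p_\varphi}{x^*}=\bar q\,\varphi^{(n-1)}+\sum_{j=0}^{n-2}(-1)^j\ip{(\varphi\psi)^{(n-2-j)}}{c^{(j)}}.
\]
This is possible because the right side is linear in $\varphi,\dots,\varphi^{(n-1)}$. Comparing the coefficients of $\varphi^{(n-1)}$ gives $\ip\psi{x^*}=\bar q$. The derivative of the sum telescopes to $\ip{p_\varphi}c$, because $c^{(n-1)}=0$. Differentiating the identity therefore gives $\dot x^*=Ax^*+c$. With $u^*=-q_1$, the process $(x^*,u^*)$ is admissible and degenerate at all times.

Any admissible process has cost $\int_0^1(t-\varepsilon)|y|\,dt$ plus a constant, where $y=\ip\psi{x-x^*}$. The function $y$ lies in the finite-dimensional space $\{\ip\psi x:\dot x=Ax\}$, which does not depend on $(c,q)$. On this space the norms $\int_0^1t|y|\,dt$ and $\int_0^1|y|\,dt$ are equivalent. So for a fixed small $\varepsilon>0$, the process $(x^*,u^*)$ is a global minimizer for all these $(c,q)$. Assumption \ref{ass} and the joint LICQ hold.

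The free endpoints force $\lambda_0=1$, and the $u$-component of \eqref{euler} reads
\[
\lambda^G(t)+\lambda^H(t)=2(t-\varepsilon).
\]
This is negative on $[0,\varepsilon)$. Hence S-stationarity fails at a global minimizer for \emph{every} $(c,q)\in\bP_{n-2}\times\R^2$.
\end{ex}

\begin{thebibliography}{99}
\bibitem{BC} A. Bressan and G. Colombo, Extensions and selections of maps with decomposable values, Studia Math., 90 (1988), 69--86.
\bibitem{BCh} M. Brokate and C. Christof, Strong stationarity conditions for optimal control problems governed by a rate-independent evolution variational inequality, arXiv:2205.01196.
\bibitem{CJT} Y. Chitour, F. Jean and E. Tr\'elat, Singular trajectories of control-affine systems, SIAM J. Control Optim., 47 (2008), 1078--1095.
\bibitem{C05} F. Clarke, Necessary Conditions in Dynamic Optimization, Mem. Amer. Math. Soc., 173 (2005), no. 816.
\bibitem{CP} F. Clarke and M. R. de Pinho, Optimal control problems with mixed constraints, SIAM J. Control Optim., 48 (2010), 4500--4524.
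\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, Nonsmooth Analysis and Control Theory, Springer, 1998.
\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J., 84 (1996), 497--540.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim., 26 (2016), 513--534.
\bibitem{Fr} H. Frankowska, The maximum principle for an optimal solution to a differential inclusion with end points constraints, SIAM J. Control Optim., 25 (1987), 145--157.
\bibitem{GY} L. Guo and J. J. Ye, Necessary optimality conditions for optimal control problems with equilibrium constraints, SIAM J. Control Optim., 54 (2016), 2710--2733; arXiv:1605.00158.
\bibitem{HW} F. Harder and G. Wachsmuth, M-stationarity for a class of MPCCs in Lebesgue spaces, arXiv:2110.11693.
\bibitem{MW} P. Mehlitz and G. Wachsmuth, The limiting normal cone to pointwise defined sets in Lebesgue spaces, Set-Valued Var. Anal., 26 (2018), 449--467.
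\bibitem{Mig} F. Mignot, Contr\^ole dans les in\'equations variationelles elliptiques, J. Funct. Anal., 22 (1976), 130--185.
\bibitem{PS} J.-S. Pang and D. E. Stewart, Differential variational inequalities, Math. Program., 113 (2008), 345--424.
\bibitem{RR} P. J. Rabier and W. C. Rheinboldt, A geometric treatment of implicit differential-algebraic equations, J. Differential Equations, 109 (1994), 110--146.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer, 1998.
\bibitem{SS} S. Scholtes and M. St\"ohr, How stringent is the linear independence assumption for mathematical programs with complementarity constraints?, Math. Oper. Res., 26 (2001), 851--863.
\bibitem{VBP} A. Vieira, B. Brogliato and C. Prieur, Quadratic optimal control of linear complementarity systems: first-order necessary conditions and numerical analysis, IEEE Trans. Automat. Control, 65 (2020), 2743--2750.
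\bibitem{Wong} K.-T. Wong, The eigenvalue problem $\lambda Tx+Sx$, J. Differential Equations, 16 (1974), 270--280.
\end{thebibliography}

\end{document}
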